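# Principal Geodesic Directions at Small and Large Scales in the Space of Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first principal geodesic direction of the matrices $\exp(\epsilon q_i)$ is known to have an expansion at $\epsilon=0$ when the leading eigenvalue of the tangent covariance is simple. This paper follows the direction over the whole range $0<\epsilon<\infty$, with ties broken lexicographically. For every nonzero finite centered data set, it is analytic outside finitely many scales and has a convergent Puiseux expansion at zero, with no eigenvalue gap required. As $\epsilon\to\infty$, it converges to a solution of a principal component problem in which angles between eigenspaces are replaced by dimensions of intersections. For almost every centered data set of at least three matrices, an expansion $u_0+u_1/\epsilon+o(1/\epsilon)$ is obtained and both coefficients are identified. For large samples from a density with finite second moment, almost surely $u_0=\pm I/\sqrt n$, whatever the covariance, and the expansion continues to a convergent series with exponentially small error.

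**Keywords.** dimension reduction, principal geodesic analysis (PGA), positive definite matrices, data scaling, asymptotic expansion

## 1. Introduction

Principal geodesic analysis (PGA) [6] summarizes data on a manifold by directions at their intrinsic mean. The first direction is commonly approximated by the first principal component in the tangent space, and the quality of this approximation depends on the spread of the data. Here we describe the exact direction as the spread runs from zero to infinity.

Let $P(n)$, $n\ge2$, be the space of $n\times n$ positive definite matrices with its affine-invariant metric. If the symmetric matrices $q_1,\dots,q_N$ sum to zero, the points $e^{\epsilon q_i}$ have intrinsic mean $I$ for every $\epsilon>0$. Write $v_1(\epsilon)$ for their first principal geodesic direction. Lazar [10, (35)] showed that
$$v_1(\epsilon)=w_0+w_2\epsilon^2+O(\epsilon^4),\tag{1}$$
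where $w_0$ is the first tangent principal component and $w_2$ is a curvature correction. Lazar and Lin [11] extended this to later directions, spheres and rotation groups. Sommer, Lauze and Nielsen [13] compared exact and linearized PGA numerically. These expansions concern $\epsilon\to0$, and their coefficients divide by eigenvalue gaps.

Theorem 1 removes both restrictions for the first direction in $P(n)$. Without a gap, (1) is replaced by a series in fractional powers of $\epsilon$. At infinity there is a second expansion, in $1/\epsilon$, valid for almost every data set with $N\ge3$. We know of no earlier expansion of PGA in this regime. Theorem 2 shows that, for large samples from a density with finite second moment, its leading term is the direction of scalar matrices and does not depend on the covariance.

Several tools come from elsewhere. The limit of rescaled distances is part of the Tits geometry of $P(n)$ [3, 7], and Audenaert and Hiai [1] describe such limits by minors. Lemma 2 is a quantitative form of the sum of squared logarithms inequality [2], for which integral methods are due to the authors of [2], Šilhavý, and Jozsa and Mitchison. Lemma 4 adapts Kempf's uniqueness argument for destabilizing flags [9]; see also [8]. The additional difficulty in PGA is that the objective is not convex and its limit is discontinuous. The minimizer must therefore be located to exponential accuracy before anything can be expanded.

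Section 2 collects the geometry, and section 3 formulates PGA and states the main theorem. Section 4 derives the expansions. In section 5 we treat large samples and compare the two regimes in exact examples.

## 2. Background on $P(n)$

Let $\mathcal S=\mathrm T_IP(n)$ be the symmetric matrices, with $\langle x,y\rangle=\operatorname{tr}(xy)$. Vectors in $\mathbb R^n$ are identified with diagonal matrices, $\Delta$ is the cone of nonincreasing vectors, and $b_J=\sum_{j\in J}b_j$. A *frame* of $x\in\mathcal S$ is an orthogonal $U$ with $x=UbU^\top$ and $b\in\Delta$. The positive constants $C,c$ may depend on the data and change between lines.

For invertible $X$ put $\rho(X)=\|\log X^\top X\|$. If $q=QaQ^\top$, then
$$\mathrm d(e^q,e^x)=\rho\big(e^{-x/2}Qe^{a/2}\big).\tag{2}$$
The triangle inequality gives $|\rho(X_1XX_2)-\rho(X)|\le\rho(X_1)+\rho(X_2)$. Set
$$D_\epsilon(q,x)=\epsilon^{-1}\mathrm d(e^{\epsilon q},e^{\epsilon x}).$$
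Since $P(n)$ has non-positive curvature [3, II.10], $D_\epsilon$ is nondecreasing in $\epsilon$ and starts from $\|q-x\|$. Also, $\tau\mapsto D_\epsilon(q,\tau x)^2$ is convex. Inversion is an isometry, so $D_\epsilon(-q,-x)=D_\epsilon(q,x)$.

### 2.1. Distance at large scale

Let $Q,U$ be frames of $q=QaQ^\top$ and $x=UbU^\top$. Let $E_j$ be spanned by the first $j$ columns of $Q$, and $E'_k$ by the first $k$ columns of $U$. Let $\pi(j)$ be the least $k$ for which $E'_k$ contains a vector $y_j\in Q_{\cdot j}+E_{j-1}$.

If $\pi(l)=\pi(j)$ with $l<j$, subtracting a multiple of $y_l$ from $y_j$ would lower $\pi(j)$. Hence $\pi$ is a permutation, and the basis $y_1,\dots,y_n$ is adapted to both flags. With $a_{n+1}=b_{n+1}=0$, define
$$T(q,x)=\sum_ja_jb_{\pi(j)}=\sum_{j,k}(a_j-a_{j+1})(b_k-b_{k+1})\dim(E_j\cap E'_k).\tag{3}$$
Replacing $\dim(E_j\cap E'_k)$ by the trace of the product of the two orthogonal projections would give $\langle q,x\rangle$.

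**Lemma 1.**

(i) *There is $C=C(Q,U)$ such that, for all $a,b\in\Delta$,*
$$\Big|D_\epsilon(q,x)-\big(\|q\|^2+\|x\|^2-2T(q,x)\big)^{1/2}\Big|\le C/\epsilon .$$
*Thus $T$ is independent of the frames, $T(-q,x)=T(q,-x)$, and $T(q,x)\le\langle q,x\rangle$.*

(ii) *Fix a basis $z_1,\dots,z_n$. For $\gamma\in\mathbb R^n$, let $x(\gamma)\in\mathcal S$ have spectral subspace $\operatorname{span}\{z_j:\gamma_j\ge s\}$ for each interval $[s,\infty)$. Then*
$$T(q,x(\gamma))=\sum_j(a_j-a_{j+1})\min_J\gamma_J ,$$
*where $J$ runs over the nonzero Plücker coordinates of $E_j$ in this basis. In particular, $T(q,x(\gamma))$ is concave in $\gamma$.*

*Proof.* (i) The matrix with columns $y_j$ equals both $Q\nu$ and $Ur\Pi$. Here $\nu$ is upper unipotent, $r$ is invertible upper triangular, and $\Pi$ is the matrix of $\pi$. Therefore
$$e^{-\epsilon b/2}U^\top Qe^{\epsilon a/2}=\big(e^{-\epsilon b/2}re^{\epsilon b/2}\big)\big(e^{-\epsilon b/2}\Pi e^{\epsilon a/2}\big)\big(e^{-\epsilon a/2}\nu^{-1}e^{\epsilon a/2}\big).$$
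The outer factors and their inverses are bounded uniformly in $a,b,\epsilon$. The middle factor has singular values $e^{\epsilon(a_j-b_{\pi(j)})/2}$. Now apply (2).

(ii) Order the basis so that $\gamma\in\Delta$. The last nonzero coordinate of $y_l$ is in position $\pi(l)$. So $y_1\wedge\dots\wedge y_j$ has a nonzero coordinate at $J=\pi\{1,\dots,j\}$, and its other nonzero coordinates arise by lowering indices. The minimum is therefore $\sum_{l\le j}\gamma_{\pi(l)}$, and summation by parts gives the formula. The term $j=n$ is linear, and the other terms have nonnegative coefficients. ∎

### 2.2. Distance and minors

Let $\sigma_k(X)$ be the sum of the squared $k\times k$ minors of $X$. Then $p_X(t)=\det(I+tX^\top X)=\sum_k\sigma_k(X)t^k$.

**Lemma 2.** *Suppose $|\det X|=|\det X'|\ne0$ and $\sigma_k(X)\ge e^{-\eta}\sigma_k(X')$ for all $k$, where $\eta\ge0$. Then*
$$\rho(X)^2\ge\rho(X')^2-4\eta\,(\rho(X')+n).$$

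*Proof.* Differentiation in $s$ verifies that
$$\log^2s=\int_0^\infty\log\frac{(1+ts)(1+t/s)}{(1+t)^2}\,\frac{dt}t .$$
Sum over eigenvalues and substitute $t\mapsto1/t$ in the terms coming from $1+t/s$. This gives
$$\rho(X)^2-\rho(X')^2=2\int_0^\infty\log\frac{p_X(t)}{p_{X'}(t)}\,\frac{dt}t .$$
Let $\theta(t)$ be the fraction of $p_{X'}(t)$ contributed by $0<k<n$. Then $\log(p_X/p_{X'})\ge\log(1-\theta+\theta e^{-\eta})\ge-\eta\theta$.

With $r=\rho(X')$, the eigenvalues of $X'^\top X'$ lie in $[e^{-r},e^r]$. Hence $\theta\le\min(1,\,ne^rt,\,ne^r/t)$, and $\int\theta\,dt/t\le2r+2n$. ∎

### 2.3. Definable functions

We use three standard facts.

- **(D1)** The real field with exponentiation is o-minimal [14] and has analytic cell decomposition [4]. A definable function of one variable is analytic outside a finite set, whose size is bounded in definable families. If the function is bounded, it has a limit at infinity. A definable set is null exactly when its dimension is not full.
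- **(D2)** A bounded globally subanalytic function on $(0,\epsilon_0]$ is, near zero, a convergent power series in $\epsilon^{1/m}$ for some integer $m\ge1$ [5].
- **(D3)** If a polynomial $g$ has nonempty zero set $Z$ in $\mathrm O(n)$, then $\operatorname{dist}(U,Z)\le C|g(U)|^c$ on $\mathrm O(n)$. This is Łojasiewicz's inequality [5].

## 3. Principal geodesic analysis

The data $q_i=Q_ia_iQ_i^\top$, $a_i\in\Delta$, are *centered*, meaning $\sum q_i=0$, and are not all zero. For $v\ne0$, the mean squared residual divided by $\epsilon^2$ is
$$F(v,\epsilon)=\frac1N\sum_i\min_{\tau\in\mathbb R}D_\epsilon(q_i,\tau v)^2 .\tag{4}$$
It depends only on the line through $v$. For $\|v\|\ge1$, the minimizing $\tau$ satisfies $|\tau|\le2\|q_i\|$. Let $v_1(\epsilon)$ be the lexicographically largest unit minimizer of $F(\cdot,\epsilon)$ in a fixed basis of $\mathcal S$.

At small scale the relevant objects are
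$$Lv=\frac1N\sum\langle q_i,v\rangle q_i,\qquad f_4(v)=\frac1{12N}\sum\langle q_i,v\rangle^2\,\|q_iv-vq_i\|^2 .$$
Let $\lambda_0$ be the largest eigenvalue of $L$, let $\mathcal E$ be its eigenspace, and let $\Pi_\perp$ project onto $\mathcal E^\perp$.

At large scale, for unit $v$, put
$$t_i(v)=T(q_i,v)_+-T(-q_i,v)_+,\qquad G(v)=\frac1N\sum t_i(v)^2,\qquad G^*=\sup G>0 .$$
At most one of $T(\pm q_i,v)$ is positive, since their sum is at most zero. By Lemma 1,
$$F(v,\epsilon)\uparrow\operatorname{tr}L-G(v)\qquad(\epsilon\to\infty).\tag{5}$$
For fixed $U$, each $T(\pm q_i,UbU^\top)$ is the inner product of $b\in\Delta$ with a fixed rearrangement of $\pm a_i$. So $G(UbU^\top)$ is continuous in $b$, although it can jump with $U$.

**Theorem 1.** *Parts (a)–(c) hold for every such data set.*

(a) *The function $v_1$ is analytic on $(0,\infty)$ outside a finite set, whose size is bounded in terms of $n$ and $N$.*

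(b) *Near zero, $v_1$ is a convergent power series in $\epsilon^{1/m}$ for some $m$. Its limit $w_0$ minimizes $f_4$ on the unit sphere of $\mathcal E$, and*
$$\Pi_\perp v_1(\epsilon)=\tfrac12\epsilon^2(L-\lambda_0)^{-1}\Pi_\perp\nabla f_4(w_0)+o(\epsilon^2).$$
*If $\dim\mathcal E=1$, the series is in $\epsilon^2$, which recovers (1).*

(c) *The limit $u_0=\lim_{\epsilon\to\infty}v_1(\epsilon)$ exists and maximizes $G$, and*
$$F(v_1(\epsilon),\epsilon)=\operatorname{tr}L-G^*+O(1/\epsilon).$$
*There are orthogonal matrices $R_\epsilon=I+O(e^{-c\epsilon})$ such that $R_\epsilon^\top v_1(\epsilon)R_\epsilon$ commutes with $u_0$.*

(d) *If $u_0$ is regular in the sense of section 4.3, then*
$$v_1(\epsilon)=u_0+u_1\epsilon^{-1}+o(\epsilon^{-1}),$$
*with $u_1$ given by (9). If the minimizer $w_*$ in (9) is also nondegenerate, which is automatic when $u_0$ has simple eigenvalues, then*
$$v_1(\epsilon)=\sum_{k\ge0}u_k\epsilon^{-k}+O(e^{-c\epsilon}),$$
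*and the series converges for large $\epsilon$.*

(e) *For $N\ge3$, the limit $u_0$ is regular for Lebesgue-almost every centered data set. The same holds for almost every centered data set of traceless matrices.*

## 4. Expansions in a scaling parameter

### 4.1. Finite and small scales

Eigenvalues and spectral projections are semialgebraic, so $F$ and $v_1$ are definable, with the data as parameters. Part (a) and the existence of $u_0$ follow from (D1).

The function $D_\epsilon(q,x)^2$ extends analytically across $\epsilon=0$ and is even in $\epsilon$. The symmetric Baker–Campbell–Hausdorff formula gives, as in [10],
$$D_\epsilon(q,x)^2=\|q-x\|^2+\tfrac1{12}\epsilon^2\|qx-xq\|^2+O(\epsilon^4).$$
By the implicit function theorem applied to $\tau$, the function $F$ is analytic in $(v,\epsilon^2)$ for unit $v$ and small $\epsilon$, with
$$F(v,\epsilon)=\operatorname{tr}L-\langle Lv,v\rangle+\epsilon^2f_4(v)+O(\epsilon^4).\tag{6}$$
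Thus $v_1$ is globally subanalytic near zero, and (D2) gives the series.

By (6), $w_0\in\mathcal E$. Comparing $v_1$ with a unit $v\in\mathcal E$ gives $f_4(v_1)\le f_4(v)+O(\epsilon^2)$, so $w_0$ minimizes $f_4$ there. The Lagrange equation is
$$(L-\mu)v_1=\tfrac12\epsilon^2\nabla f_4(v_1)+O(\epsilon^4),\qquad\mu\to\lambda_0 .$$
Applying $\Pi_\perp$ gives the formula in (b). If $\dim\mathcal E=1$, then $w_0$ is a nondegenerate minimizer at $\epsilon=0$, and the implicit function theorem gives a series in $\epsilon^2$. This proves (b).

### 4.2. The limit at large scale

Call the minors of the matrices $U^\top Q_i$ the *data minors* of $U$. They are polynomials $m(U)$, bounded by one on $\mathrm O(n)$.

**Lemma 3.** *For each $U_0\in\mathrm O(n)$ there is $C$ with the following property. If $\eta\ge0$ and $m(U)^2\ge e^{-\eta}m(U_0)^2$ for all data minors, then*
$$F(UbU^\top,\epsilon)\ge\operatorname{tr}L-G(U_0bU_0^\top)-C(1+\eta)/\epsilon$$
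*for all unit $b\in\Delta$ and all $\epsilon\ge1$. The hypothesis holds with $\eta=1$ in a neighborhood of $U_0$.*

*Proof.* For $X=e^{-\epsilon\tau b/2}U^\top Q_ie^{\epsilon a_i/2}$ we have
$$\sigma_k(X)=\sum_{|J|=|J'|=k}\det\big((U^\top Q_i)_{J,J'}\big)^2\,e^{\epsilon((a_i)_{J'}-\tau b_J)} .$$
By Lemma 2, replacing $U$ by $U_0$ increases $D_\epsilon(q_i,\tau UbU^\top)^2$ by at most $C\eta/\epsilon$ for $|\tau|\le2\|q_i\|$. Apply Lemma 1(i) at $U_0$, reversing its columns when $\tau<0$, and minimize over $\tau$. ∎

**Lemma 4.** *Only finitely many maximizers of $G$ have any given spectrum.*

*Proof.* On matrices with a given spectrum, the vector $(t_i(v))_i$ takes finitely many values. So it suffices to show that two maximizers $v,v'$ with the same vector $(t_i)$ coincide.

Put $\Psi(x)=N^{-1}\sum T(t_iq_i,x)$. Then $\Psi(v)=\Psi(v')=G^*$. For unit $x$ we have $T(t_iq_i,x)\le|t_i||t_i(x)|$. Cauchy–Schwarz and homogeneity then give $\Psi(x)\le G^*\|x\|$ for all $x$.

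Choose a basis adapted to the flags of both $v$ and $v'$, so that $v=x(\gamma)$ and $v'=x(\gamma')$. By Lemma 1(ii),
$$G^*\le\Psi\Big(x\big(\tfrac{\gamma+\gamma'}2\big)\Big)\le G^*\Big\|\tfrac{\gamma+\gamma'}2\Big\| .$$
Both $\gamma$ and $\gamma'$ are unit vectors, so they are equal. ∎

*Proof of Theorem 1(c).* Write $v_1(\epsilon)=U_\epsilon b_\epsilon U_\epsilon^\top$. Then $b_\epsilon\to b$, the spectrum of $u_0$, and $U_\epsilon$ approaches the compact set of frames of $u_0$. Cover that set by finitely many neighborhoods from Lemma 3, centered at frames of $u_0$. For large $\epsilon$, one of these centers $U_0$ satisfies, for every unit $v$,
$$\operatorname{tr}L-G(U_0b_\epsilon U_0^\top)-C/\epsilon\le F(v_1(\epsilon),\epsilon)\le\operatorname{tr}L-G(v).\tag{7}$$
The upper bound comes from (5). Letting $\epsilon\to\infty$ shows that $G(u_0)=G^*$, and (7) then gives the estimate of the minimum.

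We claim that $x_\epsilon=U_\epsilon bU_\epsilon^\top$ converges to $u_0$ exponentially fast. If not, $\|x_\epsilon-u_0\|\ge e^{-o(\epsilon)}$ along a sequence. Pass to a subsequence on which each data minor of $U_\epsilon$ is either exponentially small or at least $e^{-o(\epsilon)}$ in absolute value.

Let $Z\subset\mathrm O(n)$ be the common zero set of the minors of the first kind. It contains the limit points of $U_\epsilon$. For any fixed $U'\in Z$, Lemma 3 applies with $U_0=U'$ and $\eta=o(\epsilon)$. Together with the upper bound in (7), it shows that $U'bU'^\top$ maximizes $G$.

By (D3), there are $U'_\epsilon\in Z$ exponentially close to $U_\epsilon$. The maximizers $U'_\epsilon bU_\epsilon'^\top$ have spectrum $b$ and converge to $u_0$. By Lemma 4 they eventually equal $u_0$. Hence $\|x_\epsilon-u_0\|$ is exponentially small along the subsequence, a contradiction.

The map $R\mapsto Ru_0R^\top$ onto the orbit of $u_0$ has a smooth local section. So $x_\epsilon=R_\epsilon u_0R_\epsilon^\top$ with $R_\epsilon=I+O(e^{-c\epsilon})$. Since $v_1(\epsilon)$ commutes with $x_\epsilon$, part (c) follows. ∎

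### 4.3. Expansion at large scale

Let $P_1,\dots,P_r$ be the spectral projections of $u_0$, ordered by decreasing eigenvalue, and let $\mathcal Z$ be their span. Let $\mathcal W$ be the orthogonal complement of $\mathcal Z$ among the symmetric matrices commuting with $u_0$. We call $u_0$ *regular* if the following hold.

- **(R1)** Each $q_i$ has simple eigenvalues, and $T(\pm q_i,u_0)\ne0$.
- **(R2)** For unit $u+w$ near $u_0$, with $u\in\mathcal Z$ and $w\in\mathcal W$,
$$G(u+w)\le G^*-c\big(\|u-u_0\|^2+\|w\|\big).$$

Assume this. Replacing $q_i$ by $-q_i$ does not change $F$, and centering is not used in this subsection. We may therefore assume $t_i(u_0)\ge0$ for all $i$. Call $A=\{i:t_i(u_0)>0\}$ the *active* set.

For positive definite $p$ with leading principal minors $m_0=1,m_1,\dots,m_n$, put $\chi(p)=(\log(m_j/m_{j-1}))_j$. The Busemann function of $q=QaQ^\top$, multiplied by $\|q\|$, is
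$$B_q(x)=\langle a,\chi(Q^\top e^{-x}Q)\rangle=\sum_k(a_k-a_{k+1})\log m_k(Q^\top e^{-x}Q).$$

Let $i\notin A$. Along $x=tu_0$, each $m_k$ is a positive combination of exponentials in $t$. So the second derivative of $\log m_k$ is everywhere positive or identically zero, and it is zero for $k=n$. By Lemma 1(ii) and (R1),
$$B_{q_i}(\pm tu_0)/t\to-T(q_i,\pm u_0)>0\qquad(t\to\infty).$$
Hence $t\mapsto B_{q_i}(tu_0)$ has a unique, nondegenerate minimum.

For $i\in A$, take the basis $y_j$ of section 2.1 for the pair $(q_i,u_0)$. Let $k(j)$ be the largest $k$ with $P_ky_j\ne0$, and let $Y_i$ be the invertible matrix with columns $P_{k(j)}y_j$. For $u\in\mathcal Z$, define $\ell_i(u)\in\mathbb R^n$ and $\tau_i(u)$ by
$$uY_i=Y_i\ell_i(u),\qquad\tau_i(u)=\langle a_i,\ell_i(u)\rangle .$$
Then $\|\ell_i(u)\|=\|u\|$, and $\tau_i(u)=T(q_i,u)$ near $u_0$.

Define the symmetric operator $L_\infty$ on $\mathcal Z$ by
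$$\langle L_\infty u,u\rangle=\frac1N\sum_{i\in A}\tau_i(u)^2 .$$
This form equals $G$ at unit $u\in\mathcal Z$ near $u_0$. By (R2), $u_0$ is an eigenvector for the simple largest eigenvalue $G^*$ of $L_\infty$.

For unit $u\in\mathcal Z$ near $u_0$ and $w\in\mathcal W$, define the analytic function
$$H(u,w)=\frac1N\sum_{i\in A}\Big\langle a_i-\tau_i(u)\ell_i(u),\ \chi\big(Y_i^\top e^{-\tau_i(u)w}Y_i\big)\Big\rangle+\frac1N\sum_{i\notin A}\min_tB_{q_i}(tu).\tag{8}$$
The coefficient in Theorem 1(d) is
$$u_1=w_*+(L_\infty-G^*)^{-1}\nabla_uH(u_0,w_*),\qquad w_*\in\operatorname*{argmin}_{\mathcal W}H(u_0,\cdot).\tag{9}$$
The gradient is taken on the unit sphere of $\mathcal Z$, and the inverse on $\mathcal Z\cap u_0^\perp$.

*Proof of Theorem 1(d).* Put $\delta=1/\epsilon$.

*Step 1: localization.* By (7), $G(U_0b_\epsilon U_0^\top)\ge G^*-C\delta$. By (R2), the $\mathcal W$-component of $U_0b_\epsilon U_0^\top$ is $O(\delta)$. Its norm depends only on $b_\epsilon$, so the same bound holds for $R_\epsilon^\top v_1R_\epsilon$. Thus
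$$R_\epsilon^\top v_1(\epsilon)R_\epsilon=\frac{u_\epsilon+\delta w_\epsilon}{\|u_\epsilon+\delta w_\epsilon\|},$$
where $u_\epsilon\in\mathcal Z$ is a unit vector tending to $u_0$ and $w_\epsilon\in\mathcal W$ is bounded. Up to $o(1)$, $w_\epsilon$ is the $\mathcal W$-component of $\epsilon v_1(\epsilon)$, which is definable. So $w_\epsilon$ has a limit $w_*$.

*Step 2: removing the rotation.* Put $X(R)=e^{-\tau(\epsilon u_\epsilon+w_\epsilon)/2}R^\top Q_ie^{\epsilon a_i/2}$, with $|\tau|\le2\|q_i\|$. Decompose $\Lambda^k\mathbb R^n$ into the orthogonal summands
$$\Lambda^{k_1}(\operatorname{im}P_1)\wedge\dots\wedge\Lambda^{k_r}(\operatorname{im}P_r).$$
On each summand, $e^{-\epsilon\tau u_\epsilon/2}$ acts as a scalar, and $e^{-\tau w_\epsilon/2}$ acts with bounded norm and bounded inverse.

Accordingly, $\sigma_k(X(R))$ is a sum of nonnegative terms, one for each summand and each wedge of $k$ columns of $Q_i$. If such a wedge has a nonzero component in a summand, the corresponding term changes by a factor $1+O(\|R-I\|)$ when $I$ is replaced by $R$. Otherwise the term vanishes at $R=I$. Hence $\sigma_k(X(R_\epsilon))\ge(1-Ce^{-c\epsilon})\sigma_k(X(I))$, and Lemma 2 gives
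$$F(v_1(\epsilon),\epsilon)\ge F(u_\epsilon+\delta w_\epsilon,\epsilon)-O(e^{-c\epsilon}).\tag{10}$$

*Step 3: an analytic model.* Let $i\in A$. Let $u\in\mathcal Z$ be near $u_0$, let $x\in\mathcal W$ be bounded, and let $\tau$ lie in a compact subset of $(0,\infty)$. We claim that, uniformly,
$$\mathrm d(e^{\epsilon q_i},e^{\epsilon\tau u+x})=\big\|\epsilon(a_i-\tau\ell_i(u))+\chi(Y_i^\top e^{-x}Y_i)\big\|+O(e^{-c\epsilon}).\tag{11}$$

We have $Q_i=\nu_1Y_i\nu_2$, where $\nu_2$ is upper unipotent and $\nu_1-I$ maps each $\operatorname{im}P_k$ into the sum of the earlier eigenspaces. Gram–Schmidt gives $e^{-x/2}Y_i=Ke^{\chi/2}\nu_3$, with $K$ orthogonal, $\nu_3$ upper unipotent and $\chi=\chi(Y_i^\top e^{-x}Y_i)$. Columns in different eigenspaces are orthogonal, so $\nu_3$ commutes with $\ell_i(u)$.

Move $\nu_1$ to the left and $\nu_3\nu_2$ to the right through the exponentials. The eigenvalue gaps of $u$ and $q_i$ give
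$$e^{-(\epsilon\tau u+x)/2}Q_ie^{\epsilon a_i/2}=\big(I+O(e^{-c\epsilon})\big)\,K\,e^{(\chi+\epsilon(a_i-\tau\ell_i(u)))/2}\,\big(I+O(e^{-c\epsilon})\big).$$
This proves (11). Applying Gram–Schmidt directly to $e^{-x/2}Q_i$ gives, for every $i$ and bounded $x\in\mathcal S$,
$$\mathrm d(e^{\epsilon q_i},e^x)=\big\|\epsilon a_i+\chi(Q_i^\top e^{-x}Q_i)\big\|+O(e^{-c\epsilon}).\tag{12}$$

Now take $v=u+\delta w$, with $u$ unit and $w$ bounded. For $i\in A$, up to exponentially small errors,
$$D_\epsilon(q_i,\tau v)^2=\big\|a_i-\tau\ell_i(u)+\delta\chi(Y_i^\top e^{-\tau w}Y_i)\big\|^2 .$$
At $\delta=0$ the right side has a nondegenerate minimum at $\tau_i(u)>0$. For $i\notin A$, again up to exponentially small errors,
$$\epsilon\big(D_\epsilon(q_i,\delta tv)^2-\|q_i\|^2\big)=2B_{q_i}(tv)+\delta\|\chi(Q_i^\top e^{-tv}Q_i)\|^2 .$$
At $\delta=0$ the right side has a nondegenerate minimum in $t$.

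Both left sides are convex, so their global minima lie in the compact intervals on which the approximations hold. By the implicit function theorem, the minima of the right sides are analytic in $(u,w,\delta)$. Summing gives $F(u+\delta w,\epsilon)=\mathcal F(u,w,\delta)+O(e^{-c\epsilon})$, where $\mathcal F$ is analytic and
$$\mathcal F(u,w,\delta)=\operatorname{tr}L-\langle L_\infty u,u\rangle+2\delta H(u,w)+O(\delta^2).\tag{13}$$

*Step 4: minimizing the model.* By (10), the pair $(u_\epsilon,w_\epsilon)$ minimizes $\mathcal F(\cdot,\cdot,\delta)$ up to $O(e^{-c\epsilon})$, among $u$ near $u_0$ and $w$ in any fixed ball. Compare it with $(u_\epsilon,w)$, divide by $\delta$ and pass to the limit. This shows that $w_*$ minimizes $H(u_0,\cdot)$.

In a chart of the sphere, $\mathcal F(\cdot,w_\epsilon,\delta)$ is uniformly strongly convex near $u_0$. So $u_\epsilon$ is exponentially close to its minimizer, and
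$$u_\epsilon=u_0+\delta(L_\infty-G^*)^{-1}\nabla_uH(u_0,w_\epsilon)+O(\delta^2).$$
With Step 1, this proves the expansion with coefficient (9).

Suppose now that $w_*$ is nondegenerate. The equations $\nabla_u\mathcal F=0$ and $\delta^{-1}\nabla_w\mathcal F=0$ are analytic, and their Jacobian at $(u_0,w_*,0)$ is block triangular and invertible. They therefore have an analytic solution $(u(\delta),w(\delta))$.

Near this point, the $uu$ block of the Hessian of $\mathcal F$ is at least $c$, the $ww$ block is at least $c\delta$, and the mixed block is $O(\delta)$. The full Hessian is thus at least $c\delta$. It follows that $(u_\epsilon,w_\epsilon)$ is exponentially close to $(u(\delta),w(\delta))$. Normalizing $u(\delta)+\delta w(\delta)$ gives the series. If $u_0$ has simple eigenvalues, then $\mathcal W=0$ and no condition is needed. ∎

### 4.4. Almost every data set

*Proof of Theorem 1(e).* Since $N\ge3$, the pair $q_1,q_2$ is unconstrained. On an open set of full measure, all $q_i$ have simple eigenvalues and only scalars commute with both $q_1$ and $q_2$.

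On this set, $(q_i)\mapsto(a_i)$ is a submersion to the hyperplane $\sum_{i,j}a_{ij}=0$. Indeed, suppose that $\sum\langle\xi_i,da_i\rangle=\sum\langle Q_i\xi_iQ_i^\top,dq_i\rangle$ vanishes on all centered variations. Then the matrices $Q_i\xi_iQ_i^\top$ are equal, so they commute with $q_1$ and $q_2$ and are scalar.

We may therefore discard null sets of spectra. Write $a_i=\bar a_i\mathbf 1+a_i^0$, where the traceless parts $a_i^0$ are unconstrained.

Consider the finitely many choices of the following objects:

- a partition of $\{1,\dots,n\}$ into consecutive blocks, with $V$ the space of vectors constant on each block;
- a nonempty set $A$ of indices;
- a matrix $\Gamma$ whose rows, indexed by $i\in A$, are rearrangements of $\pm a_i$.

Let $C_V$ be the polyhedral cone of vectors in $V^\perp$ that are nonincreasing on each block. Fix finitely many nonzero generators of $C_V$. For almost all spectra, whenever $\Gamma|_V\ne0$, we have:

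1. The largest singular value of $\Gamma|_V$ is simple. Let $b$ be a unit right singular vector for it.
2. $\langle\Gamma b,\Gamma\omega\rangle\ne0$ for each generator $\omega$.
3. The vector $b$ is not orthogonal to any rearrangement of any $a_j$ with $j\notin A$.

For 1, fix the traces. The norm $\|\Gamma|_V\|$ is convex in the traceless parts of the rows, so it is differentiable almost everywhere. Each top singular pair $(t,b)$ gives the subgradient $t\otimes b^0$. At a point of differentiability, two orthogonal top pairs would give $t\otimes b^0=t'\otimes b'^0$ with $t\perp t'$. Then $b$ and $b'$ would both be multiples of $\mathbf 1$, which is impossible.

For 2, fix $\Gamma|_V$ and the traces. Since $\omega\perp V$ and $\mathbf 1\in V$, the vector $\Gamma\omega$ remains free, while $\Gamma b\ne0$. For 3, vary $a_j^0$ if $b^0\ne0$. If $b^0=0$, the condition is just $\bar a_j\ne0$.

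Now let $u_0$ have spectrum $b$, and let $V$ correspond to its multiplicities. Put $A=\{i:t_i(u_0)\ne0\}$. Each frame $U$ of $u_0$ gives a matrix $\Gamma$ such that
$$NG(Ub'U^\top)\ge\|\Gamma b'\|^2$$
for unit $b'\in\Delta$ near $b$, with equality at $b$. So $b$ is a local maximizer of the Rayleigh quotient on $V$, and hence a top singular vector of $\Gamma|_V$. Property 3 gives (R1), and then equality holds for all $b'$ near $b$.

For each generator $\omega$, we have $b+s\omega\in\Delta$ for small $s>0$. Maximality and property 2 therefore give $\langle\Gamma b,\Gamma\omega\rangle<0$. Consequently $\langle\Gamma b,\Gamma\omega\rangle\le-c\|\omega\|$ on all of $C_V$.

Any unit $u+w$ near $u_0$ can be written as $U(b'+\omega)U^\top$, with $U$ a frame of $u_0$, $b'\in V$ and $\omega\in C_V$. Then
$$
\begin{aligned}
N\big(G(u+w)-G^*\big)&=\|\Gamma b'\|^2-NG^*\|b'\|^2+2\langle\Gamma b',\Gamma\omega\rangle+O(\|\omega\|^2)\\
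&\le-c\big(\|b'-b\|^2+\|\omega\|\big),
\end{aligned}
$$
where the inequality also uses property 1. There are finitely many $\Gamma$, so (R2) follows.

For traceless data, use the same proof with all $\bar a_i=0$. The case $b^0=0$ does not arise, because $\Gamma\mathbf 1=0$. ∎

## 5. Examples and comparison

### 5.1. Large samples

Put $\iota=I/\sqrt n$, write $q_i=s_i\iota+q_i^0$ with $q_i^0$ traceless, and set
$$\mu_i=\min\big(|s_i|,\ \|q_i^0\|/(n-1)\big).$$

**Theorem 2.** *Let $N\ge2n^2$. For almost every centered data set satisfying*
$$\sum_i\mu_i^2>n(n-1)\max_i\|q_i\|^2,\tag{14}$$
*we have, with a series that converges for large $\epsilon$,*
$$\pm v_1(\epsilon)=\frac I{\sqrt n}+\sum_{k\ge1}u_k\epsilon^{-k}+O(e^{-c\epsilon}).$$
*Here $u_1\ne0$, and $u_1$ minimizes $h(w)=\sum_iB_{q_i}(s_iw)$ over traceless $w$.*

*If the data are obtained by centering an independent sample from a density on $\mathcal S$ with finite second moment, then almost surely this conclusion holds for all sufficiently large $N$.*

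*Proof.* We use the following dimension count twice. Let $M=\dim\mathcal S$, and consider a definable family of null subsets of $\mathcal S$ with an $m$-dimensional parameter. The $(m+1)$-tuples contained in some member form a set of dimension at most $m+(m+1)(M-1)<(m+1)M$. If $N\ge m+2$, any $m+1$ of the centered data are unconstrained. So, for almost all data, no member contains more than $m$ of them.

*The limit.* Apply the count with parameter $U\in\mathrm O(n)$ and $m=n(n-1)/2$. For every $U$, all minors of $U^\top Q_i$ are nonzero, except for at most $m$ indices $i$.

Let $v=\cos\phi\,\iota+\sin\phi\,w$, where $w$ is unit and traceless with frame $U$, and $0\le\phi\le\pi/2$. For a nonexceptional index, the permutation in (3) reverses the order, for both $w$ and $-w$. The unit generators of the cone of traceless vectors in $\Delta$ have inner products
$$\sqrt{\frac{j(n-k)}{k(n-j)}}\ge\frac1{n-1},\qquad 1\le j\le k<n .$$
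Hence $T(q_i^0,\pm w)\le-\|q_i^0\|/(n-1)$. This gives $|t_i(v)|\le|s_i|-\mu_i\sin\phi$, and so
$$t_i(v)^2\le s_i^2-\mu_i^2\sin\phi .$$
For an exceptional index, $|t_i(v)|\le|s_i|+\|q_i^0\|\sin\phi$, and so
$$t_i(v)^2\le s_i^2+(2\|q_i\|^2-\mu_i^2)\sin\phi .$$
Summing and using (14), we obtain $G(v)\le G(\iota)-c\sin\phi$. Thus $u_0=\pm\iota$. Changing the sign of $v_1$ affects none of the proofs, so assume $u_0=\iota$.

Here $\mathcal Z=\mathbb R\iota$, the space $\mathcal W$ consists of the traceless matrices, and all indices are active. By (12) and inversion, $B_{-q}(x)=B_q(-x)$. So (8) reduces to $H(\iota,w)=h(w)/N$. Since $B_q(x)=-\langle q,x\rangle+O(\|x\|^2)$, we have $\nabla h(0)=-\sum s_iq_i^0$. This is nonzero almost everywhere, so $u_1\neq0$.

*Nondegeneracy.* Suppose the derivative of $\nabla_wh$ with respect to the data is not onto at some $w$. Then there is a unit $\xi\in\mathcal W$ such that $\partial_\xi h$ is stationary under all centered variations of the $q_i^0$, where $\partial_\xi$ differentiates in $w$.

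The gradients of $\partial_\xi[B_{q_i^0}(s_iw)]$ with respect to $q_i^0$ then share a common value $\zeta\in\mathcal W$. By homogeneity in $q_i^0$,
$$\partial_\xi\big[B_{q_i^0}(s_iw)\big]=\langle\zeta,q_i^0\rangle\qquad\text{for all }i.$$
The left side is analytic in $s_i$, with derivative $-\langle q_i^0,\xi\rangle$ at zero. So, for fixed $(w,\xi,\zeta)$, this equation defines a null subset of $\mathcal S$.

The parameters $(w,\xi,\zeta)$ have dimension $3M-4$, and $N\ge2n^2\ge3M-2$. By the dimension count, for almost all data the derivative is onto at every $w$. Apply Sard's theorem to the projection onto the data of the zero set of $\nabla_wh$, within the open set where the derivative is onto. It shows that, for almost all data, every critical point of $h$ is nondegenerate. Theorem 1(d) and (e) now give the series.

*Samples.* A centered sample has an absolutely continuous law on the space of centered data. Almost surely $N^{-1}\sum\mu_i^2$ has a positive limit, while $N^{-1}\max\|q_i\|^2\to0$. Hence (14) eventually holds. ∎

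### 5.2. Both regimes in an exact example

In $P(2)$, put
$$J(\phi)=\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix},$$
and take the six data $\pm(I+J(\phi))$ with $\phi\in\{0,\pi/2,-\pi/2\}$. Diagonalizing $L$ gives
$$\pm w_0=\tfrac1{\sqrt2}\big(\cos\tfrac\pi8\,I+\sin\tfrac\pi8\,J(0)\big).$$

Let $v=(\cos\psi\,I+\sin\psi\,J(\theta))/\sqrt2$, with $0\le\psi\le\pi/2$. At most one $\phi$ equals $\theta$, and at most one is opposite to it. So (3) gives
$$G(v)\le\tfrac23\big(2+(\cos\psi-\sin\psi)_+^2\big),$$
with equality at $\psi=0$. Thus $u_0=\pm\iota$, and it is regular.

The function $h$ is a sum of Busemann functions of the hyperbolic plane at three distinct ideal points, with equal weights. Such a sum is proper and has positive definite Riemannian Hessian. By symmetry its minimizer lies on the axis $\sqrt2\,w=\varrho J(0)$, where $h$ is a positive multiple of $-\varrho+2\log\cosh\varrho$. The minimum is at $\varrho=\tfrac12\log3$. Hence
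$$\pm v_1(\epsilon)=\frac1{\sqrt2}\Big(I+\frac{\log3}{2\epsilon}J(0)\Big)+O(\epsilon^{-2}).$$
The angle between exact and linearized PGA therefore tends to $\pi/8$.

### 5.3. A fractional exponent

Fractional powers in Theorem 1(b) do occur. Take traceless data $q_i=r_iJ(\phi_i)$ in $P(2)$. Splitting off the determinant shows that an optimal direction is traceless, say $J(\theta)/\sqrt2$. Hyperbolic trigonometry gives
$$F=\frac2{N\epsilon^2}\sum_i\operatorname{arsinh}^2\big(\sinh(\epsilon r_i)\sin(\phi_i-\theta)\big)=\frac2N\sum_{k\ge1}\epsilon^{2k-2}\sum_ir_i^{2k}p_k(\phi_i-\theta)$$
for small $\epsilon$. Here $p_k(x)$ is a cosine polynomial of degree at most $k$ in $2x$. Direct expansion gives
$$p_3(x)=\tfrac1{180}(-1+\cos2x+\cos4x-\cos6x),$$
and the coefficient of $\cos8x$ in $p_4$ is $-1/1120$.

The functions $r^{2k}\cos2j\phi$ and $r^{2k}\sin2j\phi$, for $1\le j\le k\le4$, are linearly independent and have mean zero on the unit disc. A positive density can therefore give them any sufficiently small prescribed means.

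By the theorem of Seymour and Zaslavsky [12], the means of finitely many continuous integrable functions, under a probability measure of full support on a path-connected space, are attained by a finite equally weighted set. Adding the negatives of its points centers the set without changing our means. We can thus arrange, for some $\kappa>0$, that
$$F=c(\epsilon)+\kappa\big(4\epsilon^4\sin^4\theta-\epsilon^6\sin8\theta\big)+O(\epsilon^8),$$
where $c(\epsilon)$ does not depend on $\theta$ and the error is uniform in $C^1$.

The minimizing $\theta$ tends to zero modulo $\pi$, and the critical point equation gives $16\theta^3\sim8\epsilon^2$. So $\|v_1(\epsilon)-w_0\|$ has exact order $\epsilon^{2/3}$, and (1) can fail without an eigenvalue gap.

## 6. Conclusion and outlook

The first principal geodesic direction in $P(n)$ is a piecewise analytic curve between the solutions of two different problems. At small scale it is governed by the covariance and the curvature term $f_4$. At large scale it is governed by the intersections of the eigenspaces of the data with those of the direction. For almost every data set with $N\ge3$, the first correction (9) has the same resolvent form as the correction in (1), with one additional term that splits repeated eigenvalues.

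The constants in the large-scale estimates depend on the data, and we have not bounded the scale at which the expansion becomes accurate. The expansion to all orders requires a nondegenerate $w_*$. This was established for simple $u_0$ and in the setting of Theorem 2, but not for almost every data set of every size. Large-scale expansions of later principal directions, and the regime in which $N$ and $\epsilon$ grow together, are not treated here.
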